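# When Is Modularity Clustering Approximable? A Threshold at 1/log n and a Barrier at 9/(8π)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinh, Li and Thai proved that maximum modularity has no constant-factor approximation unless P = NP. The optimum of their instances tends to zero, so their result does not cover networks with visible community structure. We determine how large the optimum must be for a constant factor to become possible. We give a polynomial-time algorithm that finds modularity at least $0.263\,Q_{OPT}-1/\log n-\chi$, where $\chi$ is the sum of the squared relative degrees. We then show, under established hardness hypotheses, that none of the three losses can be removed. The term $\chi$ cannot be dropped. No constant factor is possible at $Q_{OPT}\ge(\log n)^{-1-\delta}$, even in simple graphs without hubs. Finally, no factor above $9/(8\pi)\approx0.358$ is possible, even when $Q_{OPT}$ is bounded below by a constant. The last bound holds unconditionally for sum-of-squares relaxations of linear degree, and it is exact for networks with a positive semidefinite modularity matrix.

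## I. Introduction

Social, biological and technological networks often split into groups that are denser inside than between each other. The usual way to find such a *community structure* is to maximize the modularity of Newman and Girvan [1]. Exact maximization is NP-hard [2], so one asks what an efficient algorithm can guarantee.

Dinh, Li and Thai [3] showed that no factor $\rho>0$ can be guaranteed unless P = NP, and proposed additive guarantees instead. The best additive error known is $0.379$ [7]. These results leave a wide range unexplained. The hardness concerns networks whose optimum $Q_{OPT}$ is polynomially small or smaller, while an error of $0.379$ says nothing when $Q_{OPT}\le0.379$.

We study two questions. How strong must the community structure be before a constant fraction of its modularity can be found? And how large can that fraction be? Put

$$\alpha=\frac9{8\pi}=0.3580\ldots,\qquad \kappa=\frac{\alpha}{1+\alpha}=0.2636\ldots,\qquad \chi=\sum_i\Big(\frac{d_i}{2M}\Big)^2,$$

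where $d_i$ are the degrees and $2M$ is their sum. Since $\chi\le d_{\max}/2M$, it is negligible unless some vertex is a *hub* that meets a sizeable fraction of all edges. We prove the following.

- **An algorithm.** For fixed $\eta>0$, modularity at least $(\kappa-\eta)Q_{OPT}-\varepsilon-\chi$ can be found in time $2^{O(1/\varepsilon)}$ times a polynomial (Theorem 3). Without hubs, this is a polynomial-time $0.26$-approximation whenever $Q_{OPT}=\Omega(1/\log n)$.
- **The threshold is $1/\log n$.** Under the Exponential Time Hypothesis, no constant factor is possible when $Q_{OPT}\ge(\log n)^{-1-\delta}$, even in simple graphs without hubs (Theorem 2). Under the Small-Set Expansion Hypothesis, one hub rules out every constant factor even at constant $Q_{OPT}$ (Theorem 1).
- **The factor cannot exceed $9/(8\pi)$**, even without hubs and at constant $Q_{OPT}$ (Theorem 4). This holds for all efficient algorithms under the random CSP hypothesis. The same ratio is an unconditional integrality gap for sum-of-squares relaxations of linear degree.

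We do not close the gap between $0.263$ and $0.358$ for general networks.

**Related work.** The additive error $0.468$ of [3] was reduced to $0.421$ by Kawase, Matsui and Miyauchi [6], and to $0.379$ by García-Soriano and Miyauchi [7]. DasGupta and Desai [4] obtained the factor $\Omega(1/\log d)$ for $d$-regular graphs and an additive approximation scheme for dense graphs. Constant factors are known for some scale-free networks [5] and for bounded treewidth [8].

The constant $9/(8\pi)$ comes from the work of Khot and Naor [9] on kernel clustering. Their propeller conjecture was recently proved [10], [11]. Their Unique Games hardness concerns matrices with entries of both signs. Turning such a matrix into a network by adding a complete graph drives $Q_{OPT}$ to zero, and avoiding this is the main difficulty in Theorem 4.

We borrow several ideas. The algorithm uses Frieze–Jerrum rounding [12], the principle that low global correlation permits rounding [14], [15], and subspace enumeration [16]. Theorem 2 adapts the quadratic form of Arora et al. [20] and the dilution of [3, Section V]. Hardness of partitioning from random formulas goes back to Feige [21]. Our construction with many scales in Section V was suggested by the Gaussian behavior of almost eigenvectors of random regular graphs [25] and by spectral planting [26].

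**Organization.** Section II fixes notation. Section III proves the first two hardness results and Section IV gives the algorithm. Section V proves the $9/(8\pi)$ barrier, and Section VI concludes.

## II. Preliminaries

A network on $n$ vertices is a nonzero symmetric nonnegative matrix $A$. Let $d_i=\sum_jA_{ij}$ and $2M=\sum_id_i$, and define

$$p_{ij}=\frac{A_{ij}}{2M},\qquad \mu_i=\frac{d_i}{2M},\qquad B_{ij}=p_{ij}-\mu_i\mu_j.$$

The rows of the *modularity matrix* $B$ sum to zero, and $\chi=\sum_i\mu_i^2$. The modularity $Q(\mathcal C)$ of a clustering is the sum of $B_{ij}$ over ordered pairs in the same community. Its maximum is $Q_{OPT}$, and its maximum over at most $k$ communities is $Q_k$. Merging the optimal communities at random into $k$ groups gives the known bound [5]

$$Q_k\ge(1-1/k)\,Q_{OPT}.\tag{1}$$

A *fractional clustering* $P$ gives each vertex a probability vector $P_i\in\mathbb R^k$. Put $Q(P)=\sum_{i,j}B_{ij}\langle P_i,P_j\rangle$, and let $Q_k^*\ge Q_k$ be its maximum. For $k=2$ we have $Q(P)=\frac12f^\top Bf$, where $f_i=P_{i1}-P_{i2}$.

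Algorithms may be randomized. Since modularity is easy to evaluate, their success probability can be amplified by repetition.

The following standard sampling argument turns weighted networks into simple graphs.

**Lemma 1.** *There is an absolute constant $C$ with the following property. Let $H$ be a network on $N$ vertices, $k\ge2$, $0<\varepsilon<1$, and $s\ge CkN/\varepsilon^3$ an integer. In time polynomial in $s$ and the size of $H$, we can sample a simple unweighted graph $G$ on $n=Ns$ vertices such that, with probability at least $0.99$,*
$$|Q_k(G)-Q_k^*(H)|\le\varepsilon\quad\text{and}\quad\chi(G)\le C/s.$$

*Proof.* Replace each vertex by $s$ twins. Draw $m=\lceil100n\ln k/\varepsilon^2\rceil$ independent edges, each by choosing $(i,j)$ with probability $p_{ij}$ and then independent uniform twins of $i$ and $j$. Delete loops and repeated edges.

A $k$-labeling of the twins defines a fractional clustering $P$ of $H$. Before deletion, the fraction of internal edges and the $k$ relative volumes are averages of $m$ independent variables in $[0,1]$. By Hoeffding's inequality, they are all within $\varepsilon/10$ of their means for all $k^n$ labelings, except with probability $2(k+1)k^{-n}$. Every labeling then has modularity within $0.3\varepsilon$ of its $Q(P)$.

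A given edge is deleted with probability at most $1/s+2m/s^2=O(\varepsilon/C)$. For large $C$, with probability $0.999$ at most an $\varepsilon/10$ fraction is deleted. This changes each modularity by at most $0.3\varepsilon$. Also, rounding an arbitrary $P$ to multiples of $1/s$ changes $Q(P)$ by at most $2k/s\le\varepsilon/10$. The first claim follows.

Before deletion, $\chi$ is the probability that two independent uniform edge ends coincide, so its mean is at most $1/m+1/s$. Deleting at most half of the edges multiplies it by at most $4$. Markov's inequality gives the second claim. ∎

## III. Limits of Multiplicative Approximation

### A. Inapproximability in Weighted Graphs with a Hub

For a vertex set $S$ of a regular graph, let $x(S)$ be its fraction of the vertices and $w(S)$ the fraction of edges inside it. The *Small-Set Expansion Hypothesis* [17] says that for every $\eta>0$ there is $\delta\in(0,\frac12]$ for which it is NP-hard to distinguish the following cases.

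- YES: some $S$ with $x(S)=\delta$ has $w(S)\ge(1-\eta)\delta$.
- NO: every $S$ with $x(S)=\delta$ has $w(S)\le\eta\delta$.

**Theorem 1.** *Assume this hypothesis. For every $\rho>0$ there is $q>0$ such that it is NP-hard to find modularity $\rho Q_{OPT}$ in weighted networks with $Q_{OPT}\ge q$.*

*Proof.* Take $\eta<\min(1/16,\rho/8)$.

*Reduction:* Scale the edges of the regular graph to total weight $2\delta$. Add a hub joined to all vertices by equal edges of total weight $1-2\delta$. If $S$ is the side of a bipartition that avoids the hub, the modularity is

$$2\cdot\mathbf 1_S^\top B\mathbf 1_S=4\delta\,w(S)-\tfrac12(1+2\delta)^2x(S)^2.$$

(→) In the YES case, some $S$ gives at least $4\delta^2(1-\eta)-2\delta^2\ge\delta^2=:q$.

(←) In the NO case, sets with $x(S)\le\delta$ have $w(S)\le\eta\delta$ by monotonicity. If $x(S)>\delta$, a random subset of $S$ with vertex fraction $\delta$ keeps each edge of $S$ with probability at least $\delta^2/(2x(S)^2)$, once the graph is large. So every $S$ satisfies $w(S)\le\eta\delta+2\eta x(S)^2/\delta$. Hence $Q_2\le4\eta\delta^2$, and (1) gives $Q_{OPT}\le8\eta\delta^2<\rho q$. ∎

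### B. Inapproximability in Simple Graphs Below the Threshold

We use the randomized *Exponential Time Hypothesis* (ETH): 3-SAT formulas of size $m$ cannot be decided in randomized time $2^{o(m)}$ [18].

**Theorem 2.** *Assume ETH, and fix $\rho,\delta\in(0,1)$. No polynomial-time algorithm finds modularity $\rho Q_{OPT}$ in all simple unweighted graphs with $Q_{OPT}\ge(\log n)^{-1-\delta}$ and $\chi\le n^{-1/2}$. Neither does an algorithm with running time $2^{O((1/Q_{OPT})^{1-\delta})}\mathrm{poly}(n)$.*

*Proof.* Fix $0<\sigma<\rho/24$. Moshkovitz and Raz [19] reduce a formula of size $m$, in polynomial time, to a Label Cover instance. This is a bipartite graph without isolated vertices and with $|E|\le m^{1+o(1)}$ edges. Each vertex $v$ has an alphabet $\Sigma_v$ of size at most $L=L(\sigma)$, and each edge $e=(u,v)$ has a map $\pi_e:\Sigma_u\to\Sigma_v$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise none satisfies more than a $\sigma$ fraction.

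*Reduction:* The vertices of $H$ are the pairs $(v,x)$ with $x\in\{\pm1\}^{\Sigma_v}$. For a function $f$ on them, write

$$\tfrac12\big(f(v,x)-f(v,-x)\big)=\sum_{i\in\Sigma_v}a_{v,i}x_i+g_v(x),$$

where $g_v$ is orthogonal to the linear functions under the uniform measure. Define

$$f^\top Kf=\mathbb E_{e=(u,v)}\Big[\sum_{i\in\Sigma_u}a_{u,i}\,a_{v,\pi_e(i)}-L2^L\big(\|g_u\|_2^2+\|g_v\|_2^2\big)\Big],$$

with $K$ symmetric. Adding a constant to $f$ does not change this form, so $K$ has zero row sums.

Put $\mu(v,x)=2^{-|\Sigma_v|}\deg(v)/(2|E|)$. An entry of $K$ between $(u,x)$ and $(v,y)$ is $O_L(\min(\deg u,\deg v)/|E|)$, which is $O_L(|E|)\,\mu(u,x)\mu(v,y)$. Thus for some $\theta=\Omega_L(1/|E|)$ the matrix $\mu\mu^\top+\theta K$ is nonnegative. It defines a network $H$ with modularity matrix $\theta K$.

Obtain $G$ from Lemma 1 with $k=2$, $\varepsilon=\sigma\theta$ and $\log_2s=\lceil m^{1/(1+\delta/2)}\rceil$. Suppose the conclusion of that lemma holds. For large $m$ we have $\chi(G)\le C/s\le n^{-1/2}$.

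(→) Given a satisfying labeling $\ell$, the function $f(v,x)=x_{\ell(v)}$ has $f^\top Kf=1$. So $Q_{OPT}(G)\ge\theta/2-\sigma\theta\ge\theta/4$. This is at least $m^{-1-o(1)}$, which exceeds $(\log n)^{-1-\delta}$.

(←) Let the formula be unsatisfiable and $|f|\le1$. Call $v$ *good* if $\|g_v\|_2^2\le2^{-L}$. Since $|a_{v,i}|\le1$, an edge with an endpoint that is not good contributes at most $0$ to the form. A good vertex has $\|g_v\|_\infty\le1$, and therefore

$$\sum_i|a_{v,i}|=\max_x\sum_ia_{v,i}x_i\le2.$$

Label the vertices independently, giving a good vertex $v$ the label $i$ with probability at least $|a_{v,i}|/2$. The expected satisfied fraction is at least $f^\top Kf/4$, so $f^\top Kf\le4\sigma$. Hence $Q_2^*(H)\le2\sigma\theta$, and (1) gives $Q_{OPT}(G)\le6\sigma\theta<\rho\theta/4$.

Run either algorithm for the time it would need in the satisfiable case. This decides the formula in time $2^{o(m)}$, contradicting ETH. ∎

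## IV. Constant-Factor Approx. Algorithm

The algorithm solves one semidefinite program. If its value is large, we round the primal solution. If its value is small, the dual solution shows that the problem is concave outside a subspace of small dimension, and we search that subspace.

Discard isolated vertices and define

$$S=\max\Big\{\sum_{i,j}B_{ij}Y_{ij}-\sum_{i,j}\mu_i\mu_jY_{ij}^2\ :\ Y\succeq0,\ Y_{ii}\le1\Big\}\ \ge0.\tag{2}$$

Let $D=\operatorname{diag}(\mu)$ and $\hat B=D^{-1/2}BD^{-1/2}$. With $X=D^{1/2}YD^{1/2}$, the objective is $\langle\hat B,X\rangle-\|X\|_F^2$ and the constraints are $X\succeq0$, $X_{ii}\le\mu_i$.

For a symmetric matrix $K$ with positive semidefinite part $K_+$, the maximum of $\langle K,X\rangle-\|X\|_F^2$ over $X\succeq0$ is $\|K_+\|_F^2/4$. The program is strictly feasible, so strong duality gives $\lambda\in\mathbb R^n_{\ge0}$ with

$$S=\sum_i\lambda_i\mu_i+\tfrac14\|R\|_F^2,\qquad R=(\hat B-\operatorname{diag}\lambda)_+.\tag{3}$$

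**Rounding the primal.** The *three-spoke rounding* [12] draws three independent standard Gaussian vectors. It assigns each unit vector to the one with which it has the largest inner product. Let $\frac13+F(r)$ be the probability that two unit vectors with inner product $r$ are assigned together.

It is known [7], [12], [13] that

$$F(r)=\frac3{4\pi^2}\Big(\arccos^2(-r)-\arccos^2\frac r2\Big)=\sum_{d\ge1}c_dr^d,\qquad c_d\ge0.\tag{4}$$

In particular $c_1=\alpha$ and $\sum_dc_d=2/3$.

**Lemma 2.** *For $-1\le r\le1$, we have $\alpha r\le F(r)\le\alpha r+\alpha r^2$.*

*Proof.* The series gives the upper bound, since $2/3-\alpha<\alpha$. It also gives the lower bound for $r\ge0$. For $r=-x\le0$, put $a=\arcsin x$ and $b=\arcsin(x/2)$. Then

$$\tfrac{4\pi^2}{3}\big(F(-x)+\alpha x\big)=\big[\pi x-\pi a+a^2\big]-\big[\pi(b-x/2)+b^2\big].$$

The second bracket is a power series in $x$ with nonnegative coefficients, starting at $x^2$. Its value at $1$ is below $0.35$, so it is at most $0.35x^2$.

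Since $\sin a\ge a-a^3/6$, the first bracket is at least $a^2(1-\pi a/6)$. For $a\le1.2$ this is at least $0.37x^2$. On $[1.2,\pi/2]$ it is concave and exceeds $0.43$ at both ends. ∎

Raise the diagonal of an optimal $Y$ to $1$, factor it into unit vectors, and apply the three-spoke rounding. Call the result $\mathcal C_1$.

**Lemma 3.** $\mathbb E\,Q(\mathcal C_1)\ge\alpha S-\chi$.

*Proof.* The entries of $B$ sum to zero, so
$$\mathbb E\,Q(\mathcal C_1)=\sum_{i\ne j}B_{ij}F(Y_{ij})+\tfrac23\sum_iB_{ii}.$$
Apply the lower bound of Lemma 2 to the $p_{ij}$ term and the upper bound to the $\mu_i\mu_j$ term. This gives
$$B_{ij}F(Y_{ij})\ge\alpha\big(B_{ij}Y_{ij}-\mu_i\mu_jY_{ij}^2\big).$$
On the diagonal, $\frac23B_{ii}\ge\alpha p_{ii}-\mu_i^2\ge\alpha(B_{ii}Y_{ii}-\mu_i^2Y_{ii}^2)-\mu_i^2$. Summing proves the claim. ∎

**Searching with the dual.** Fix $k\ge2$ and $0<\varepsilon<1$. Put $\tau=(S/k+\varepsilon)/k$ and $t=\lceil4k^3/\varepsilon\rceil$. Since $(S/k+\varepsilon)^2\ge4S\varepsilon/k$, we have $t\ge16S/\tau^2$.

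**Lemma 4.** *We can list a set $\mathcal N$ of at most $8^t$ vectors such that every $z$ with $|z|\le1$ has some $y\in\mathcal N$ with $|R^{1/2}z-y|^2\le\tau$.*

*Proof.* Work in an eigenbasis of $R$, and let $r_1,\dots,r_d$ be the eigenvalues above $\tau/2$. By (3), $\|R\|_F^2\le4S$. Hence $d\le16S/\tau^2\le t$ and $\sum_{i\le d}r_i\le8S/\tau\le t\tau/2$.

Round the first $d$ coordinates of $R^{1/2}z$ to the nearest multiples of $\zeta=\sqrt{2\tau/t}$, and set the others to zero. Each step adds at most $\tau/2$ to the squared error. The result is $\zeta$ times an integer vector whose $\ell_1$ norm is at most

$$d/2+\zeta^{-1}\Big(\sum_{i\le d}r_i\Big)^{1/2}\le t.$$

There are at most $2^d\binom{d+t}{t}\le8^t$ such vectors. ∎

For each matrix $U$ with $k$ columns from $\mathcal N$, define on fractional clusterings

$$\psi_U(P)=Q(P)-\sum_i\lambda_i\mu_i|P_i|^2-\|R^{1/2}D^{1/2}P-U\|_F^2.$$

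In terms of $D^{1/2}P$, its quadratic part has matrix $\hat B-\operatorname{diag}\lambda-R\preceq0$. So $\psi_U$ is concave and can be maximized in polynomial time.

> **Algorithm 1: Round or Search**
> 1. Solve (2) and its dual (3).
> 2. Obtain $\mathcal C_1$ by the three-spoke rounding.
> 3. Maximize $\psi_U$ for every $U\in\mathcal N^k$. Among the maximizers found, keep the $P$ with the largest $Q(P)$.
> 4. Obtain $\mathcal C_2$ by drawing the community of each vertex $i$ independently from $P_i$.
> 5. Repeat steps 2 and 4 $O(1/\varepsilon)$ times and return the best clustering.

**Theorem 3.** *Let $0<\eta\le\frac12$ and $k=\lceil1/\eta\rceil$. Algorithm 1 runs in time $2^{O(1/(\eta^4\varepsilon))}$ times a polynomial in the input size. On every weighted network, with probability at least $0.99$, it returns $\mathcal C$ with*
$$Q(\mathcal C)\ge(\kappa-\eta)\,Q_{OPT}-\varepsilon-\chi.$$

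*Proof.* Step 3 solves at most $8^{kt}$ convex programs, which gives the running time.

Let $P^*$ be an integral clustering of value $Q_k$. The columns of $D^{1/2}P^*$ have norm at most $1$. By Lemma 4 and (3), some $U$ has $\psi_U(P^*)\ge Q_k-S-k\tau$. Since $Q\ge\psi_U$ everywhere, the $P$ kept in step 3 has $Q(P)\ge Q_k-S-k\tau$. Using $B_{ii}\ge-\mu_i^2$, we get

$$\mathbb E\,Q(\mathcal C_2)=Q(P)+\sum_iB_{ii}(1-|P_i|^2)\ge Q_k-(1+1/k)S-\varepsilon-\chi.$$

Average this bound and that of Lemma 3, with weights proportional to $\alpha$ and $1+1/k$ respectively. The terms in $S$ cancel. By (1), one of the two expectations is at least

$$\frac{\alpha\,(Q_k-\varepsilon)}{1+\alpha+1/k}-\chi\ \ge\ (\kappa-\eta)Q_{OPT}-\frac\varepsilon3-\chi.$$

A random variable in $[-1,1]$ is at least its mean minus $\varepsilon/3$ with probability $\Omega(\varepsilon)$, so step 5 gives the stated confidence. The remaining $\varepsilon/3$ absorbs the error from solving the convex programs numerically. ∎

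Fix $c>0$ and take $\eta=0.001$ and $\varepsilon=0.001c/\log n$. We obtain a **polynomial-time $0.26$-approximation for all networks with $Q_{OPT}\ge\max(c/\log n,\ 1000\chi)$**. By Theorem 2, the exponent of $\log n$ is optimal under ETH.

## V. Can the Factor Exceed 9/(8π)?

A predicate on $\{\pm1\}^K$ is *pairwise uniform* if some distribution on its satisfying strings has uniform marginals on every pair of coordinates. A random instance on $n_0$ variables has $m=\Delta n_0$ independent constraints. Each applies the predicate to $K$ distinct random variables with random signs.

We use the following form, for randomized algorithms, of a special case of the hypothesis of Barak, Kindler and Steurer [22].

**Random CSP hypothesis.** Fix a pairwise uniform predicate, $\varepsilon>0$, and a sufficiently large constant $\Delta$. No polynomial-time algorithm accepts every $(1-\varepsilon)$-satisfiable instance with probability at least $0.9$ and rejects a random instance with probability at least $0.9$.

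A degree-$d$ *pseudo-expectation* is a linear functional on polynomials of degree at most $d$ that maps $1$ to $1$, is nonnegative on squares, and respects the given equations. The degree-$d$ *sum-of-squares relaxation* of $Q_k$ maximizes its value on $Q(P)$ subject to $P_{uc}^2=P_{uc}$ and $\sum_cP_{uc}=1$.

We rely on three known results.

- **Propeller theorem** ([10]; [11, Theorems 1.1 and 1.3]). Every centered Gaussian vector $\xi\in\mathbb R^k$ satisfies $(\mathbb E\max_c\xi_c)^2\le\alpha\,\mathbb E|\xi|^2$.
- **Kothari, Mori, O'Donnell and Witmer** [23]. Fix a pairwise uniform predicate and a large constant $\Delta$. With probability $1-o(1)$, a random instance has a pseudo-expectation of degree $\Omega(n_0)$ under which the satisfied fraction is $1-o(1)$.
- **Vector contraction** [24]. If $\Phi:\mathbb R^k\to\mathbb R$ is $1$-Lipschitz and the $\sigma$'s are independent uniform signs, then for any bounded family of vectors $y_i(w)\in\mathbb R^k$,
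$$\mathbb E\sup_w\sum_i\sigma_i\Phi(y_i(w))\le\sqrt2\,\mathbb E\sup_w\sum_{i,c}\sigma_{ic}\,y_i(w)_c.$$

A normalized sum of a fixed number of independent copies need not be close to Gaussian, because rare large values can make it behave like a Poisson variable. The next lemma rests on the observation that one distribution cannot behave this way at many widely separated scales.

**Lemma 5.** *For every $k\ge2$ and $\eta>0$ there are integers $1<s_1<\dots<s_J$ with the following property. Let $W_1,\dots,W_h$ be centered random vectors in $\mathbb R^k$ with $\sum_j\mathbb E|W_j|^2\le1$. Let $W_{j,a}$ be mutually independent copies of them, and put*
$$S_r=\frac1{s_r}\sum_{j=1}^h\sum_{a=1}^{s_r^2}W_{j,a}.$$
*Then $\frac1J\sum_{r=1}^J\mathbb E\max_cS_{r,c}\le\sqrt\alpha+\eta$.*

*Proof.* Let $s_r=T^{2r}$ for a large integer $T$. For each $r$, split $W_j$ into three parts according to whether $|W_j|$ is at most $s_r/T$, lies in $(s_r/T,\,Ts_r]$, or exceeds $Ts_r$. Center each part. This gives $S_r=S_r^{\rm low}+S_r^{\rm mid}+S_r^{\rm high}$.

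For the high part,
$$\mathbb E|S_r^{\rm high}|\le2s_r\sum_j\mathbb E\big[|W_j|\,\mathbf 1\{|W_j|>Ts_r\}\big]\le2/T.$$

The middle intervals are disjoint for different $r$. So $\sum_r\mathbb E|S_r^{\rm mid}|^2\le1$, and the average of $\mathbb E|S_r^{\rm mid}|$ over $r$ is at most $J^{-1/2}$.

The summands of $S_r^{\rm low}$ have norm at most $2/T$ and total variance at most $1$. Hence their third absolute moments sum to $O(1/T)$. The same holds for Gaussian vectors with matching covariances.

The function $\beta^{-1}\ln\sum_ce^{\beta x_c}$ exceeds $\max_cx_c$ by an amount in $[0,(\ln k)/\beta]$. Its third derivative in direction $y$ is $O(\beta^2|y|^3)$. Replace the summands by their Gaussian counterparts one at a time, using Taylor's theorem, and then apply the propeller theorem. This gives
$$\mathbb E\max_cS^{\rm low}_{r,c}\le\sqrt\alpha+(\ln k)/\beta+O(\beta^2/T).$$

The maximum is $1$-Lipschitz, so the three bounds add. Choose $\beta$ large, and then $T$ and $J$. ∎

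*Construction:* Fix a small $\eta>0$ and $k=2^\ell\ge1/\eta$. Put $h=k-1$, take $s_1,\dots,s_J$ from Lemma 5, and set $\theta=1/(hs_J^2)$.

The predicate has one block of $s_r^2$ bits for each $r\le J$ and each nonzero $j\in\{0,1\}^\ell$. Let $K$ be the total number of bits. It accepts if, for every $r$, there is $c_r\in\{0,1\}^\ell$ such that each block $(r,j)$ has sum $s_r(-1)^{j\cdot c_r}$.

This predicate is pairwise uniform. Choose the $c_r$ independently and uniformly, and then choose the blocks independently and uniformly subject to their sums. The signs $(-1)^{j\cdot c_r}$ are centered and uncorrelated. So all bits are centered, and bits in different blocks are uncorrelated. Within a block the squared sum equals the number of bits, so by symmetry these bits are uncorrelated too.

Given an instance, let $\mathcal W$ be the space of tuples $w=(w_j)_{j\ne0}$ of mean-zero functions on the $2n_0$ literals. Its inner product is $\langle w,w'\rangle=\sum_j\mathbb E_t\,w_j(t)w'_j(t)$, where $t$ is a uniform literal.

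The network $H$ has a vertex $u=(i,r)$ for each constraint $i$ and scale $r$. Let $L_{u,j}$ be the set of literals in block $(r,j)$ of constraint $i$. Define $\phi_u\in\mathcal W$ by $\phi_{u,j}(t)=(2n_0\mathbf 1\{t\in L_{u,j}\}-s_r^2)/s_r$. Then

$$\langle\phi_u,w\rangle=\frac1{s_r}\sum_j\sum_{t\in L_{u,j}}w_j(t),\qquad|\phi_u|^2\le2hn_0,\qquad\langle\phi_u,\phi_v\rangle\ge-\frac1\theta.\tag{5}$$

Give $H$ the nonnegative weights $A_{uv}=1+\theta\langle\phi_u,\phi_v\rangle$.

Write $\mathbb E_u$ for the uniform average over vertices. Let $e=\mathbb E_u\phi_u$ and $Z=1+\theta|e|^2$. If $\mathbb E_uf_u=0$ and $g=\mathbb E_uf_u\phi_u$, then

$$f^\top Bf=\frac{\theta|g|^2}{Z}-\frac{\theta^2\langle g,e\rangle^2}{Z^2}.$$

By Cauchy–Schwarz this lies between $\theta|g|^2/Z^2$ and $\theta|g|^2$. Since $B$ annihilates constants, $B\succeq0$.

For a fractional clustering $P$ with $k$ communities, put $m_c=\mathbb E_uP_{uc}$ and $g_c=\mathbb E_u(P_{uc}-m_c)\phi_u$. Write $\|g\|^2=\sum_c|g_c|^2$, and likewise for other elements of $\mathcal W^k$. We obtain

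$$\theta\|g\|^2/Z^2\le Q(P)\le\theta\|g\|^2.\tag{6}$$

**Lemma 6.** *Suppose $|e|\le\eta$. If the instance is $(1-\eta/s_J)$-satisfiable, then $Q_k(H)\ge(1-8\eta)\theta$. If a pseudo-expectation of degree $d\ge4K$ has satisfied fraction at least $1-\eta/s_J$, the same bound holds for the relaxation of degree $\lfloor d/K\rfloor$.*

*Proof.* Let $z(t)\in\{\pm1\}$ be the value of the literal $t$. Put $u=(i,r)$ in community $c(u)=c_r$ if constraint $i$ is satisfied, and in community $0$ otherwise. Define $w_c\in\mathcal W$ by $w_{c,j}(t)=(-1)^{j\cdot c}z(t)/k$, so that $\|w\|^2=h/k$.

By (5), $\langle\phi_u,w_{c(u)}\rangle$ equals $h/k$ when $i$ is satisfied, and it is always at least $-s_J$. Hence

$$\langle\phi_u,w_{c(u)}\rangle\ge h/k-2s_J\mathbf 1\{i\text{ is violated}\}.\tag{7}$$

Using $2m_c\langle e,w_c\rangle\le|e|(m_c^2+|w_c|^2)$ and $\sum_cm_c^2\le1$, we get

$$\begin{aligned}\|g\|^2&\ge2\langle g,w\rangle-\|w\|^2\\&=2\,\mathbb E_u\langle\phi_u,w_{c(u)}\rangle-2\sum_cm_c\langle e,w_c\rangle-\frac hk\\&\ge\frac hk-6\eta\ \ge\ 1-7\eta.\end{aligned}$$

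Since $Z\le1+\eta^2$, (6) gives the first claim.

For the second claim, each $P_{uc}$ is a polynomial of degree at most $K$ in the assignment. Substitution therefore gives a pseudo-expectation of degree $\lfloor d/K\rfloor$ for $P$. Apart from the bound on the satisfied fraction, every inequality above has a sum-of-squares proof of degree at most $2K$:

- The slack in (7) is a nonnegative function of $K$ Boolean variables, hence a square.
- We have $1-\sum_cm_c^2=\sum_c\mathbb E_u(P_{uc}-m_c)^2$.
- The remaining slacks, including that of (6), are positive semidefinite quadratic forms in $(P,w)$. ∎

**Lemma 7.** *For large constant $\Delta$ and large $n_0$, a random instance satisfies $|e|\le\eta$ and $Q_k^*(H)\le\theta(\sqrt\alpha+3\eta)^2$ with probability at least $0.98$.*

*Proof.* The vectors $\phi_u$ are centered and independent across constraints. By (5), $\mathbb E|e|^2\le2h/\Delta$, so $|e|\le\eta$ with probability $0.99$.

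For $w\in\mathcal W^k$, let $\Gamma(w)=\mathbb E_u\max_c\langle\phi_u,w_c\rangle$. Every fractional clustering satisfies

$$\|g\|=\sup_{\|w\|\le1}\langle g,w\rangle\le\sup_{\|w\|\le1}\Gamma(w)+|e|.\tag{8}$$

Fix $w$ with $\|w\|\le1$, and let $W_j=(w_{c,j}(t))_c$ for a uniform literal $t$. If the literals of a constraint were independent, (5) and Lemma 5 would give $\mathbb E\,\Gamma(w)\le\sqrt\alpha+\eta$.

Independent literals can be coupled with literals on distinct variables so that they agree except with probability $O(K^2/n_0)$. In both models $\max_c\langle\phi_u,w_c\rangle$ has $L^2$ norm at most $K$. By Cauchy–Schwarz, $\mathbb E\,\Gamma(w)\le\sqrt\alpha+\eta+o(1)$, uniformly in $w$.

For each $r$, the vectors $\phi_{(i,r)}$ are independent and identically distributed. Symmetrization, vector contraction and (5) give

$$\begin{aligned}\mathbb E\sup_{\|w\|\le1}\big(\Gamma(w)-\mathbb E\,\Gamma(w)\big)&\le\max_r\frac{2\sqrt2}{m}\,\mathbb E\Big(\sum_c\Big|\sum_i\sigma_{ic}\phi_{(i,r)}\Big|^2\Big)^{1/2}\\&\le\frac{2\sqrt2}{m}\sqrt{2kmhn_0}\ \le\ \frac{4k}{\sqrt\Delta}.\end{aligned}$$

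The supremum is nonnegative, as $w=0$ shows. By Markov's inequality, $\sup_w\Gamma(w)\le\sqrt\alpha+2\eta$ with probability $0.99$. Now apply (8) and (6). ∎

**Theorem 4.** *For every $\gamma>0$ there are constants $q>0$ and $k$ such that the following hold.*

*(a) Under the random CSP hypothesis, no polynomial-time algorithm finds modularity $(\frac9{8\pi}+\gamma)Q_{OPT}$ in all simple unweighted graphs with $Q_{OPT}\ge q$ and $\chi\le Cn^{-1/2}$. The same holds for weighted networks with $Q_{OPT}\ge q$ and $B\succeq0$.*

*(b) Unconditionally, for infinitely many $n$ there is a weighted network on $n$ vertices with $Q_{OPT}<(\frac9{8\pi}+\gamma)q$ whose sum-of-squares relaxation of $Q_k$ has value at least $q$ at degree $\Omega(n)$.*

*Proof.* Choose $\eta$ so small that

$$\frac{(\sqrt\alpha+3\eta)^2+\eta}{1-\eta}<(\alpha+\gamma)(1-9\eta),\tag{9}$$

and put $q=(1-9\eta)\theta$. The network $H$ has $N=J\Delta n_0$ vertices.

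For (b), take an instance that satisfies both Lemma 7 and the conclusion of [23]. Lemma 6 bounds the relaxation from below. Lemma 7, (1) and (9) bound $Q_{OPT}$ from above.

For (a), suppose that such an algorithm exists. Given an instance, accept if $|e|>\eta$. Otherwise sample $G$ from $H$ by Lemma 1, with $\varepsilon=\eta\theta$ and $s=\lceil CkN/\varepsilon^3\rceil$. Since $s\ge N$, we have $C/s\le Cn^{-1/2}$. Run the algorithm on $G$, amplified to success probability $0.99$, and accept exactly when it finds modularity at least $(\alpha+\gamma)q$.

(→) Let the instance be $(1-\eta/s_J)$-satisfiable. If it is not accepted at once, Lemmas 6 and 1 give $Q_{OPT}(G)\ge q$ and $\chi(G)\le Cn^{-1/2}$ with probability $0.99$. So we accept with probability at least $0.98$.

(←) For a random instance, Lemmas 7 and 1 with (1) and (9) give $|e|\le\eta$ and $Q_{OPT}(G)<(\alpha+\gamma)q$ with probability at least $0.97$. In that event we reject.

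This contradicts the hypothesis. For weighted networks with $B\succeq0$, run the algorithm on $H$ itself. ∎

When $B\succeq0$, the factor $9/(8\pi)$ is attained by the algorithm of Khot and Naor [9]. Maximize $\langle B,Y\rangle$ over $Y\succeq0$ with unit diagonal, and apply the three-spoke rounding. The entrywise powers $Y^{\circ d}$ are positive semidefinite, so by (4) the expected modularity is

$$\sum_dc_d\langle B,Y^{\circ d}\rangle\ge\alpha\langle B,Y\rangle\ge\alpha\,Q_{OPT}.$$

Thus Theorem 4 is exact for this class.

## VI. Conclusion

The inapproximability found in [3] is confined to networks with hubs or with modularity $o(1/\log n)$. For the remaining networks a factor $0.26$ is achievable in polynomial time. Under the hypotheses stated above, neither exception can be removed, and no factor above $9/(8\pi)$ is possible. Theorem 4 also gives a constant additive gap, as conjectured in [3], although under the random CSP hypothesis and not P ≠ NP.

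The optimal factor for general networks without hubs remains open. Under the same hypothesis, it lies between $9/(9+8\pi)$ and $9/(8\pi)$.

## References

[1] M. E. J. Newman and M. Girvan, "Finding and evaluating community structure in networks," *Phys. Rev. E*, 2004.

[2] U. Brandes et al., "On modularity clustering," *IEEE Trans. Knowl. Data Eng.*, 2008.

[3] T. N. Dinh, X. Li, and M. T. Thai, "Network clustering via maximizing modularity: Approximation algorithms and theoretical limits," arXiv:1602.01016.

[4] B. DasGupta and D. Desai, "On the complexity of Newman's community finding approach for biological and social networks," *J. Comput. Syst. Sci.*, 2013.

[5] T. N. Dinh and M. T. Thai, "Community detection in scale-free networks: Approximation algorithms for maximizing modularity," *IEEE J. Sel. Areas Commun.*, 2013.

[6] Y. Kawase, T. Matsui, and A. Miyauchi, "Additive approximation algorithms for modularity maximization," *J. Comput. Syst. Sci.*, 2021.

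[7] D. García-Soriano and A. Miyauchi, "Hermite brings a laptop: Analyzing Frieze–Jerrum rounding yields improved approximations for clustering problems," arXiv:2609.35453.

[8] K. Meeks and F. Skerman, "The parameterised complexity of computing the maximum modularity of a graph," arXiv:1807.06965.

[9] S. Khot and A. Naor, "Approximate kernel clustering," *Mathematika*, 2009.

[10] OpenAI, "The Gaussian propeller bound in every dimension," preprint, github.com/openai/math, 2026.

[11] S. Heilman, "On the propeller conjecture," arXiv:2610.32158.

[12] A. Frieze and M. Jerrum, "Improved approximation algorithms for MAX k-CUT and MAX BISECTION," *Algorithmica*, 1997.

[13] E. de Klerk, D. Pasechnik, and J. Warners, "On approximate graph colouring and MAX-k-CUT algorithms based on the ϑ-function," *J. Comb. Optim.*, 2004.

[14] B. Barak, P. Raghavendra, and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," *FOCS*, 2011.

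[15] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[16] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for Unique Games and related problems," *FOCS*, 2010.

[17] P. Raghavendra and D. Steurer, "Graph expansion and the Unique Games Conjecture," *STOC*, 2010.

[18] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 2001.

[19] D. Moshkovitz and R. Raz, "Two-query PCP with subconstant error," *J. ACM*, 2010.

[20] S. Arora, E. Berger, E. Hazan, G. Kindler, and M. Safra, "On non-approximability for quadratic programs," *FOCS*, 2005.

[21] U. Feige, "Relations between average case complexity and approximation complexity," *STOC*, 2002.

[22] B. Barak, G. Kindler, and D. Steurer, "On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction," *ITCS*, 2013.

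[23] P. Kothari, R. Mori, R. O'Donnell, and D. Witmer, "Sum of squares lower bounds for refuting any CSP," *STOC*, 2017.

[24] A. Maurer, "A vector-contraction inequality for Rademacher complexities," *ALT*, 2016.

[25] Á. Backhausz and B. Szegedy, "On the almost eigenvectors of random regular graphs," *Ann. Probab.*, 2019.

[26] A. Bandeira, J. Banks, D. Kunisky, C. Moore, and A. Wein, "Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs," *COLT*, 2021.
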